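# Stochastic Complexity for Models with Phase Transitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We evaluate the minimax coding regret for models of dependent data whose log likelihood is a smooth exponent minus a free energy that may become singular in the limit. Tree models and Markov random fields are examples. The parameter set is compact and convex, and the data are unrestricted. The exponent has bounded derivatives, its Hessian obeys a law of large numbers, and a curved model must admit a consistent estimator. We prove that Rissanen's formula, with its constant term, holds as soon as the Fisher information per symbol converges almost everywhere and the Jeffreys integral is positive. No central limit theorem, continuity or uniformity of the limit is assumed. If only the free energy converges, the formula remains an upper bound, with the information defined through the Alexandrov Hessian. This bound is attained if and only if the score is asymptotically normal with that information as covariance, in measure on the set where it is nonsingular. We determine the constant term for ferromagnetic Ising models in every dimension over their whole parameter space, and show that the bound is strict for the dimer model on a torus.**

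## I. Introduction

The subject of this paper is coding regret for target classes of strongly dependent data, such as the Markov random fields used for images.

The stochastic complexity of a string is its codelength under the code with minimax regret. For a $d$-dimensional parameter set $K$ and data of size $n$, this regret is expected to follow Rissanen's formula

$$\frac d2\log\frac n{2\pi}+\log\int_K|J(\theta)|^{1/2}d\theta+o(1),\tag{1}$$

where $|J|$ is the determinant of the Fisher information rate.

Rissanen [15] proved (1) under conditions that include a central limit theorem for the maximum likelihood estimate (MLE); see also [1]. The whole parameter space was treated in [23] for memoryless sources and in [9], [21] for Markov chains. Non-asymptotic results for Gaussian location models are in [13]. Takeuchi and Barron [19] obtained (1) for tree models, which are curved exponential families, by mixing over a larger family. They also formulated the notion of an asymptotic exponential family. Their general theory [20] covers smooth non-i.i.d. classes by Laplace integration.

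These treatments need the information to be regular throughout the interior of the parameter set. A phase transition destroys this regularity even in an exponential family. For the Ising model at phase coexistence, the Fisher information per symbol has order $n$ and the score is bimodal. For a general Markov random field the location of the transitions is unknown. Types of such fields have been counted [2], and their neighborhoods can be selected by pseudo-likelihood [4], but we know of no evaluation of the constant term across a phase transition.

We prove two general results under Assumptions 1–3 of Section II. These hold for every exponential family with bounded statistics per symbol.

1. If the Fisher information rate exists almost everywhere and the integral in (1) is positive, then (1) is true, and a modified Jeffreys mixture achieves it (Theorem 1 in Section V).
2. If only the free energy converges, then (1) with a macroscopic Fisher information is an upper bound. Equality is equivalent to asymptotic normality of the score with that covariance (Theorem 2 in Section VII).

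Thus, for a given macroscopic information, Gaussian fluctuations are the most expensive to encode. In Section VIII we apply the theorems to Ising and dimer models.

## II. Preliminaries

Let $n$ run through an unbounded set of positive integers. Let $\mathcal X_n$ be a finite set, whose elements we call strings. Let $\Theta\subset\mathbb R^d$ be bounded, open and convex, and let $K\subset\Theta$ be compact and convex with nonempty interior. We consider probability mass functions

$$p(x|\theta)=\exp\big(n(h_n(x,\theta)-\psi_n(\theta))\big),\qquad x\in\mathcal X_n,\ \theta\in\Theta.$$

We call $h_n$ the exponent and $\psi_n$ the free energy.

Let $\hat\theta=\hat\theta(x)$ maximize $p(x|\cdot)$ over $K$, and put $\hat p(x)=p(x|\hat\theta)$. By Shtarkov's theorem [18], the minimax regret over all strings is

$$\min_q\max_{x\in\mathcal X_n}\log\frac{\hat p(x)}{q(x)}=\frac d2\log\frac n{2\pi}+\log C_n(K),\qquad C_n(K)=\Big(\frac{2\pi}n\Big)^{d/2}\sum_x\hat p(x).$$

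We write $\|\cdot\|$ for the Euclidean and operator norms, $G[z]=z^tGz$, vol for Lebesgue measure, and $B(\theta,\rho)$ for a closed ball. The letter $c$ denotes constants independent of $n$.

*Assumption 1:* Each $h_n(x,\cdot)$ is of class $C^2$. Its gradient and its Hessian $H_n(x,\theta)$ are bounded uniformly in $n,x,\theta$. The functions $H_n(x,\cdot)$ have a common modulus of continuity.

*Assumption 2:* For almost every $\theta$, $H_n(X,\theta)$ converges in $P_\theta$-probability to a nonrandom matrix $A(\theta)$.

We call the model *flat* if $H_n$ converges to a constant matrix uniformly in $x$ and $\theta$.

*Assumption 3:* The model is flat, or some estimator $\tilde\theta$ is consistent in probability at almost every $\theta\in K$.

Assumptions 1 and 2 are in force throughout. Assumption 3 is used only for lower bounds.

*Example 1:* Let $h_n=\theta\cdot V_n(x)+U_n(x)$ with $V_n$ uniformly bounded. Then $H_n=0$ and all three assumptions hold. This includes every finite-alphabet, finite-range, translation-invariant Markov random field in its natural parameters, on a cube with $n$ sites and free boundary. For these fields $\psi_n$ converges pointwise [6], but $\nabla^2\psi_n$ may be unbounded. The asymptotic exponential families of [19] are also flat, but their definition forces the Fisher information to converge locally uniformly.

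*Example 2:* For a tree model with transition probabilities bounded away from zero, take $h_n=(1/n)\log p$ and $\psi_n=0$. Assumption 1 is immediate, and the other two follow from the ergodic theorem.

The score is $S=n^{-1/2}\nabla\log p(X|\theta)$. The Fisher information per symbol is

$$J_n(\theta)=E_\theta SS^t=\nabla^2\psi_n(\theta)-E_\theta H_n(X,\theta).\tag{2}$$

Adding the same multiple of $\|\theta\|^2$ to $h_n$ and $\psi_n$, we may assume $H_n\ge I$. Then $\nabla^2\psi_n\ge J_n+I$. Fix $\rho_0>0$ with $K'=K+B(0,\rho_0)\subset\Theta$. The map $\nabla\psi_n=E_\theta\nabla h_n$ is uniformly bounded and injective. The divergence theorem and a change of variables therefore give

$$\int_{K'}\operatorname{tr}\nabla^2\psi_n\,d\theta\le c,\qquad\int_{K'}|\nabla^2\psi_n|\,d\theta\le c.\tag{3}$$

We use two facts about convex functions. First, a convex function has a second-order Taylor expansion almost everywhere. The Hessian in that expansion is the density of the absolutely continuous part of the distributional Hessian (Alexandrov's theorem [5]). Second, pointwise convergence of finite convex functions on an open convex set is locally uniform. If the functions and their limit are differentiable, the gradients also converge locally uniformly [16].

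*Definition 1:* If $J_n$ converges in Lebesgue measure, its limit $J$ is the *Fisher information rate*. If $\psi_n$ converges pointwise to a finite $\psi$, the *macroscopic Fisher information* is $\bar J=\nabla^2\psi-A$, where $\nabla^2\psi$ is the Alexandrov Hessian.

*Remark 1:* In the second case, (2) shows that the positive semidefinite measures $J_n\,d\theta$ converge vaguely, and that $\bar J$ is the density of the absolutely continuous part of the limit. Hence $\bar J\ge0$ almost everywhere, and $\bar J$ does not depend on how $\log p$ is split into $h_n$ and $\psi_n$. Applying (3) to mollifications of $\psi$ and using Fatou's lemma gives $\int_K|\bar J|^{1/2}<\infty$.

## III. A Mixture for Sharp Likelihood Peaks

At a phase transition, or on the boundary of $K$, the likelihood can have a peak much narrower than $n^{-1/2}$. One mixture handles all such strings. Let $Y$ be a fixed ball that contains $B(\nabla h_n(x,\theta),1)$ for all $n,x,\theta$. Define

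$$T_n(y)=\arg\max_{t\in K}\big(y\cdot t-\psi_n(t)\big),\qquad\mu_n(x)=\frac1{\operatorname{vol}Y}\int_Yp(x|T_n(y))\,dy.$$

Call $x$ *$a$-broad* if $B(\hat\theta,a/\sqrt n)\subset K$ and $p(x|t)\ge\hat p(x)/e$ on this ball.

*Lemma 1:* There is a constant $c$ such that, for $0<a\le1$ and $n\ge a^{-2}$, every string that is not $a$-broad satisfies $\hat p(x)\le c\,a\,n^{d/2}\mu_n(x)$.

*Proof:* Put $y=\nabla h_n(x,\hat\theta)$ and $g(t)=\psi_n(t)-\psi_n(\hat\theta)-y\cdot(t-\hat\theta)$. Convexity of $h_n$ gives $p(x|t)\ge\hat p(x)e^{-ng(t)}$. Hence $g\ge0$ on $K$, and strong convexity gives $g(t)\ge\|t-\hat\theta\|^2/2$ on $K$.

The compact convex set $K_x=\{t\in K:g(t)\le1/n\}$ therefore lies in $B(\hat\theta,\sqrt{2/n})$. It does not contain $B(\hat\theta,a/\sqrt n)$, since $x$ is not $a$-broad. By separation, some unit vector $v$ satisfies $v\cdot(t-\hat\theta)\le a/\sqrt n$ on $K_x$.

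Consider the vectors $\xi=sv+\zeta$ with $0\le s\le1/(2a\sqrt n)$ and $\|\zeta\|\le1/(3\sqrt n)$. They have norm less than $1$, and they fill a volume of at least $c^{-1}a^{-1}n^{-d/2}$. On $K_x$ they satisfy

$$\xi\cdot(t-\hat\theta)\le\Big(\frac12+\frac{\sqrt2}3\Big)\frac1n<\frac1n.$$

The convex function $g(t)-\xi\cdot(t-\hat\theta)$ vanishes at $\hat\theta$ and is minimized over $K$ at $T_n(y+\xi)$. So it is nonpositive on the segment joining these points. It is positive at every point of $K$ where $g=1/n$. Hence $T_n(y+\xi)\in K_x$, and $p(x|T_n(y+\xi))\ge\hat p(x)/e$. Integration over $\xi$ proves the lemma. ∎

## IV. Local Regularity of the Free Energy

Next we show that convergence of $J_n$ in measure improves itself to the regularity that Laplace integration needs, outside a small set of parameters. The use of translations to gain regularity at almost every parameter is familiar from Le Cam's theory [11].

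Let $D_n(t,\theta)=\psi_n(t)-\psi_n(\theta)-\nabla\psi_n(\theta)\cdot(t-\theta)$. For $t=\theta+z/\sqrt n$ and $S$ the score at $\theta$,

$$\log\frac{p(x|t)}{p(x|\theta)}=z\cdot S+b_x(z)-nD_n(t,\theta),\tag{4}$$

where $b_x(0)=0$, $\nabla b_x(0)=0$ and $\nabla^2b_x(z)=H_n(x,t)$. In particular $b_x\ge0$.

*Lemma 2:* Suppose $J_n\to J$ in measure on a measurable set $U\subset K$, and put $G=J+A$. Given $\epsilon,R,\gamma>0$, there is $\delta>0$ such that, for large $n$, all $\theta\in U$ outside a set of volume $\gamma$ satisfy

$$\|\nabla^2\psi_n(t)-G(\theta)\|\le\epsilon\qquad\text{for }\|t-\theta\|\le R/\sqrt n,\tag{5}$$

$$D_n(t,\theta)\ge\tfrac12(G(\theta)-\epsilon I)[t-\theta]\qquad\text{for }\|t-\theta\|\le\delta.\tag{6}$$

*Proof:* By (3) and the Hardy–Littlewood maximal inequality, there is $\Lambda$ independent of $n$ such that the following holds outside a set of volume $\gamma/2$.

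(i) $\|G(\theta)\|\le\Lambda$, and the average of $\operatorname{tr}\nabla^2\psi_n$ over $B(\theta,\rho)$ is at most $\Lambda$ for all $\rho\le\rho_0$.

For every $\eta>0$ there is $\delta\le\rho_0/3$ such that, for large $n$, the following holds outside another set of volume $\gamma/2$.

(ii) For all $\rho\le3\delta$, the points $t$ with $\|\nabla^2\psi_n(t)-G(\theta)\|>\eta$ occupy a fraction at most $\eta$ of $B(\theta,\rho)$.

Indeed, these points lie in the union of two sets. The first consists of those $t$ with $t\notin U$ or $\|G(t)-G(\theta)\|>\eta/2$. It does not depend on $n$, and it has density zero at almost every $\theta\in U$. The second is $\{t\in U:\|\nabla^2\psi_n(t)-G(t)\|>\eta/2\}$. Its volume tends to zero by (2), and the maximal inequality applies to its indicator.

We show that (i) and (ii) imply (5) and (6) when $\eta$ is small in terms of $\Lambda,R,\epsilon$. For $\rho\le\delta$ put $u(z)=\rho^{-2}D_n(\theta+\rho z,\theta)$. This function is convex and nonnegative, and $u(0)=0$. On the sphere of radius $3$ its radial derivative is at least $u/3$. By (i) and the divergence theorem, its integral over that sphere is at most $c\Lambda$. Since $u$ is subharmonic,

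$$0\le u\le c\Lambda\quad\text{on }B(0,2).\tag{7}$$

Suppose (6) failed along a sequence with $\eta\to0$, and take $\rho=\|t-\theta\|$. By (7), a subsequence of the functions $u$ converges locally uniformly in the interior of $B(0,2)$ to some $u_*$. We may also assume $G(\theta)\to G_*$. By (ii) and convexity, the distributional Hessian of $u_*$ is at least $G_*$. Thus $u_*-G_*[\cdot]/2$ is convex and vanishes at $0$. Its directional derivatives at $0$ are nonnegative because $u_*\ge0$. So $u_*\ge G_*[\cdot]/2$, which contradicts the failure of (6) on the unit sphere.

For (5), use (7) with $\rho=(R+1)/\sqrt n$. The likelihood ratio in (4) has mean one, so $E_\theta e^{z\cdot S}$ is bounded for $\|z\|\le2R+2$. Hence $E_\theta e^{(R+1)\|S\|}$ is bounded in terms of $\Lambda$ and $R$. Now

$$\nabla^2\psi_n(\theta+z/\sqrt n)=\nabla_z^2\log E_\theta e^{z\cdot S+b_X(z)},$$

and the expectation is at least $1$ by Jensen's inequality. Differentiate under the expectation and use Assumption 1. On $B(0,R)$, the left side then has a modulus of continuity in $z$ that does not depend on $n$, $\theta$ or $\eta$. By (ii), it is within $\eta$ of $G(\theta)$ outside a fraction $\eta$ of that ball. This gives (5) for small $\eta$. ∎

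*Lemma 3:* Under Assumption 3, if $J_n\to J$ in measure on a measurable $U\subset K$, then $\liminf C_n(K)\ge\int_U|J|^{1/2}d\theta$.

*Proof:* By Lusin's theorem it suffices to obtain the integral over a compact set $U_0\subset U\cap K^\circ$ on which $J$ is continuous and $J\ge\lambda I$ for some $\lambda>0$.

Fix $\gamma>0$. Where (5) holds with $\epsilon\le1$, the quantity $E_\theta\|S\|^2\le\operatorname{tr}\nabla^2\psi_n(\theta)$ is bounded on $U_0$. Choose $R_0$ so that $P_\theta(\|S\|>R_0)\le\gamma$ there. Apply Lemma 2 with $R=R_0/\lambda$ and a small $\epsilon<\min(1,\lambda/3)$. Decrease $\delta$ so that, over distance $\delta$, $H_n$ changes by at most $\epsilon$ and $|J|^{1/2}$ changes on $U_0$ by a factor of at most $1+\gamma$.

Call $(\theta,x)$ *good* if $\theta\in U_0$ satisfies (5) and (6), and

$$\|H_n(x,\theta)-A(\theta)\|\le\epsilon,\qquad\|S\|\le R_0,\qquad\|\tilde\theta(x)-\theta\|\le\delta/2.$$

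For large $n$, the conditions other than the last give, with $J=J(\theta)$,

$$z\cdot S-\tfrac12(J+3\epsilon I)[z]\ \le\ \log\frac{p(x|\theta+z/\sqrt n)}{p(x|\theta)}\ \le\ z\cdot S-\tfrac12(J-3\epsilon I)[z].\tag{8}$$

The left inequality holds for $\|z\|\le R$, and the right one for $\|z\|\le\delta\sqrt n$.

For a flat model take $\tilde\theta=\hat\theta$. The last condition then follows from the others for large $n$. Indeed, by (2) the function $(1/n)\log p(x|\cdot)$ is uniformly within $o(1)$ of a concave function. By (8), its values on the sphere of radius $\delta/2$ about $\theta$ are below its value at $\theta$ by a fixed amount. So $\hat\theta$ lies inside that sphere.

In either case,

$$\int_{U_0}P_\theta\big((\theta,X)\text{ is not good}\big)\,d\theta\le\gamma(1+\operatorname{vol}K)+o(1).$$

Fix a good pair $(\theta,x)$. Every $t$ with $(t,x)$ good lies in $B(\theta,\delta)$, so (8) gives

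$$\int_{t:(t,x)\text{ good}}p(x|t)|J(t)|^{1/2}dt\le(1+\gamma)\Big(\frac{2\pi}n\Big)^{d/2}\frac{|J|^{1/2}}{|J-3\epsilon I|^{1/2}}\,p(x|\theta)\,e^{(J-3\epsilon I)^{-1}[S]/2}.$$

Taking $z=(J+3\epsilon I)^{-1}S$ in (8) gives $\hat p(x)\ge p(x|\theta)e^{(J+3\epsilon I)^{-1}[S]/2}$. If $\epsilon$ is small in terms of $\lambda,R_0,\gamma$, the integral is therefore at most $(1+\gamma)^2(2\pi/n)^{d/2}\hat p(x)$. Sum over $x$, let $n\to\infty$, and let $\gamma\to0$. ∎

## V. Minimax Strategy When the Information Rate Exists

Suppose $J_n\to J$ in measure on $K$. By (3) and Fatou's lemma, $|J+I|$ is integrable on $K$. Fix $0<\epsilon<1/3$, and put $R=1+\sqrt d/\epsilon$. Let $w=|J+3\epsilon I|^{1/2}$ on $K$ and $w=0$ elsewhere.

Call a pair $(\theta,x)$ with $\theta\in K$ *regular* if $\theta$ satisfies (5) and

$$\int_{\|z\|\le R}|w(\theta+z/\sqrt n)-w(\theta)|\,dz\le\epsilon,\qquad\|H_n(x,\theta)-A(\theta)\|\le\epsilon.$$

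Our strategy is the normalization of

$$m_n(x)=\frac1{1-2\epsilon}\int_Kp(x|\theta)w(\theta)\,d\theta+\frac c{\epsilon^d}\int_{\theta\in K:\,(\theta,x)\text{ not regular}}p(x|\theta)\,d\theta+c\,\epsilon\,\mu_n(x),\tag{9}$$

where $c$ is a large constant independent of $\epsilon$. The design, a Jeffreys mixture with two small corrections, follows [19].

*Theorem 1:* Under Assumptions 1–3, suppose $J_n\to J$ in measure on $K$, for example almost everywhere. Then

$$\lim_{n\to\infty}C_n(K)=\int_K|J(\theta)|^{1/2}d\theta<\infty.$$

If the integral is positive, the minimax regret over all strings is (1). It is achieved by (9) with $\epsilon$ tending to zero sufficiently slowly. For a flat model, this strategy is a Bayes mixture of the target class for large $n$.

*Proof:* We claim that, for fixed $\epsilon$ and large $n$,

$$(2\pi/n)^{d/2}\hat p(x)\le m_n(x)\quad\text{for all }x.\tag{10}$$

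If $x$ is not $\epsilon$-broad, the third term of (9) suffices by Lemma 1. If $x$ is $\epsilon$-broad and no $\theta\in B(\hat\theta,\epsilon/\sqrt n)$ forms a regular pair with $x$, the second term suffices.

In the remaining case $\hat\theta$ is interior to $K$, and such a $\theta$ exists. On $B(\theta,R/\sqrt n)$, the empirical information $\nabla^2\psi_n-H_n$ is at most $\tilde J=J(\theta)+3\epsilon I$. Hence

$$n^{d/2}\int p(x|t)w(t)\,dt\ge\hat p(x)\Big(\int_{\|z\|\le R-1}|\tilde J|^{1/2}e^{-\tilde J[z]/2}dz-\epsilon\Big)\ge(1-2\epsilon)(2\pi)^{d/2}\hat p(x),$$

where the last step is Chebyshev's inequality. This proves (10).

The total mass of the second term of (9) tends to zero. This follows from Lemma 2, the continuity of translation in $L^1$, and Assumption 2. Thus

$$\limsup C_n(K)\le\limsup\sum_xm_n(x)\le\frac1{1-2\epsilon}\int_K|J+3\epsilon I|^{1/2}d\theta+c\,\epsilon.$$

The right side tends to $\int_K|J|^{1/2}$ as $\epsilon\to0$, and Lemma 3 gives the matching lower bound. A diagonal choice of $\epsilon$ and (10) give the claim on the strategy. For a flat model and large $n$, the condition on $H_n$ holds for all $x$, so regularity depends on $\theta$ alone. ∎

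## VI. The Dual Family

If $J_n$ does not converge, the likelihood may be far from Gaussian on the scale $n^{-1/2}$ throughout $K$. Laplace integration is then unavailable. We again mix outside the target class, using a family in which the free energy does not appear.

We work in rescaled coordinates. Let $p(x|z)=\exp(F_x(z)-\Phi(z))$ be probability mass functions on a finite set, with $F_x$ of class $C^2$ near a closed ball $Q\subset\mathbb R^d$. Assume the following, with $0\le\epsilon\le1/2$.

- For all $x$, $\|\nabla^2F_x\|\le\beta$ on $Q$.
- For $x$ in a set $W$, $F_x$ has been extended from $Q$ to a $C^2$ function on $\mathbb R^d$ with $\|\nabla^2F_x-I\|\le\epsilon$.
- For $x$ in a set $W_0\subset W$, $p(x|\cdot)$ attains its maximum $\hat p(x)$ over $Q$ at a point $\hat z$ with $\nabla F_x(\hat z)=\nabla\Phi(\hat z)$.

*Definition 2:* Let $F_x^*(y)=\sup_z(y\cdot z-F_x(z))$. The *dual family* is

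$$q(x|y)=\frac{e^{-F_x^*(y)}}{\sum_{x'\in W}e^{-F_{x'}^*(y)}},\qquad x\in W,\ y\in\mathbb R^d.$$

*Remark 2:* For an exponential family we take $F_x(z)=z\cdot V(x)+U(x)+\|z\|^2/2$. Then $q(x|y)\propto e^{U(x)-\|y-V(x)\|^2/2}$, which is the Gaussian ensemble of statistical mechanics [7], [3]. The variable $z+V$ is Minty's coordinate [12]. The inequality below is related to the Harnack inequality for the heat semigroup [22].

Let $\phi_s$ be the density of $N(0,sI)$. For $z\in Q$ define

$$f_z(y)=\sum_{x\in W}p(x|z)\,\phi_{1+\epsilon}(y-\nabla F_x(z)),\qquad\Delta(z)=\int|f_z(y)-\phi_2(y-\nabla\Phi(z))|\,dy.$$

The score at $z$ is $\nabla F_X(z)-\nabla\Phi(z)$. If $\Delta(z)\to0$ and $\epsilon\to0$, then $P_z(W)\to1$ and the score converges in law to $N(0,I)$. This is seen by taking Fourier transforms. The next lemma shows that any departure from normality shortens the code.

*Lemma 4:* For $x\in W$, $z\in Q$ and $y\in\mathbb R^d$,

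$$q(x|y)\ge\frac{(1-\epsilon)^d}{(1+\epsilon)^{d/2}}\,(8\pi)^{d/2}\,p(x|z)\,\frac{\phi_{2-2\epsilon}(y-\nabla F_x(z))^2}{f_z(y)}.\tag{11}$$

Consequently, as $\epsilon\downarrow0$,

$$\sum_{x\in W_0}\hat p(x)\big(1+\Delta(\hat z)^2\big)\le\frac{1+o(1)}{(8\pi)^{d/2}}\operatorname{vol}\big(\nabla\Phi(Q)+B(0,1/\epsilon)\big),\tag{12}$$

where $o(1)$ depends only on $\epsilon$ and $d$.

*Proof:* The bounds on $\nabla^2F_x$ give

$$\frac{\|y-\nabla F_x(z)\|^2}{2(1+\epsilon)}\le F_x^*(y)-y\cdot z+F_x(z)\le\frac{\|y-\nabla F_x(z)\|^2}{2(1-\epsilon)}.$$

Use the upper bound in the numerator of $q(x|y)$ and the lower bound in its denominator. The factor $e^{\Phi(z)-y\cdot z}$ cancels, and (11) remains.

For $x\in W_0$, let $g$ be the restriction of $\phi_{2-2\epsilon}(\cdot-\nabla\Phi(\hat z))$ to $B(\nabla\Phi(\hat z),1/\epsilon)$, and let $f=f_{\hat z}$. Since $\int f\le1$, the Cauchy–Schwarz inequality gives

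$$\int\frac{g^2}f=2\int g-\int f+\int\frac{(g-f)^2}f\ge2\int g-1+\Big(\int|g-f|\Big)^2\ge1+\Delta(\hat z)^2-o(1).$$

Put $z=\hat z$ in (11), integrate over $\nabla\Phi(Q)+B(0,1/\epsilon)$, and sum over $x\in W_0$. Since $\sum_xq(x|y)=1$, we obtain (12). ∎

Inequality (12) detects normality only at the points $\hat z$. The following lemma transfers it to a set of parameters of the corresponding volume. Let $Q_\tau$ be the set of $z\in Q$ at which the law of the score is within Prokhorov distance $\tau$ of $N(0,I)$.

*Lemma 5:* For every $\tau>0$ there is $\eta=\eta(\tau,\beta,d)>0$ with the following property. If $\epsilon\le\eta$, then every half-open unit cube $\Gamma$ satisfies

$$\sum_{x\in W_0:\ \Delta(\hat z)\le\eta,\ \nabla\Phi(\hat z)\in\Gamma}\hat p(x)\le(2\pi)^{-d/2}\operatorname{vol}\{z\in Q_\tau:\nabla\Phi(z)\in\Gamma\}+\tau.\tag{13}$$

*Proof:* Take a sequence of counterexamples, indexed by $j$, with $\eta\to0$. Let $Z_j$ be the nonempty set of points $\hat z$ of the strings counted on the left. If $x,x'$ are two such strings, with maximizers $z,z'$, then

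$$0\le\log\frac{p(x|z)p(x'|z')}{p(x|z')p(x'|z)}\le(\nabla\Phi(z)-\nabla\Phi(z'))\cdot(z-z')-(1-\epsilon)\|z-z'\|^2.$$

So $Z_j$ has diameter at most $2\sqrt d$.

Translate $z$ so that $0\in Z_j$. Subtract one affine function from $\Phi$ and from all $F_x$, and translate $\Gamma$ accordingly, so that $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $Z_j'\subset Q$ be the convex hull of $Z_j$. Along a subsequence, $Z_j'\to Z$ and the closed cubes converge to a cube $\Gamma_*$ in Hausdorff distance.

Put $S=\nabla F_X(0)$. On $Z'_j$,

$$p(x|z)=p(x|0)\exp\big(z\cdot S+\tfrac12\|z\|^2-\Phi(z)+e_x(z)\big),\qquad\nabla F_x(z)=S+z+\nabla e_x(z),\tag{14}$$

where $e_x$ and $\nabla e_x$ are uniformly bounded, and tend to zero uniformly for $x\in W$.

Uniformly for $z\in Z_j$, we have $P_z(W)\to1$ and the score tends in law to $N(0,I)$. In particular $S$ tends in law to $N(0,I)$ under $P_0$. Since $\nabla\Phi$ is bounded on $Z_j$, the laws of $S$ under $P_z$, $z\in Z_j$, are asymptotically tight. Summing (14) over $\{\|S\|\le R_0\}$ for a large fixed $R_0$ shows that $\Phi$ is bounded above on $Z_j$. Using (14) again, we get

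$$\lim_{R\to\infty}\limsup_j\sup_{z\in Z_j}E_0\big[e^{z\cdot S};\ X\notin W\text{ or }\|S\|>R\big]=0.$$

The expectation is convex in $z$, so the same holds with $Z_j'$ in place of $Z_j$.

This uniform integrability and (14) show that, uniformly on $Z'_j$, $\Phi(z)=\|z\|^2+o(1)$ and the law of $\nabla F_X(z)$ under $P_z$ approaches $N(2z,I)$. For $z\in Z_j$ that law also approaches $N(\nabla\Phi(z),I)$. Hence $\nabla\Phi(z)=2z+o(1)$ on $Z_j$, and $2Z\subset\Gamma_*$.

By (14), every counted string therefore has $S=\hat z+o(1)$ and $\hat p(x)=p(x|0)e^{\|S\|^2/2+o(1)}$. So the upper limit of the left side of (13) is at most

$$\int_Ze^{\|s\|^2/2}\phi_1(s)\,ds=(2\pi)^{-d/2}\operatorname{vol}Z.$$

On the other hand, $\Phi+\beta\|z\|^2/2$ is convex on $Q$. Hence $\nabla\Phi(z)\to2z$ uniformly on each compact subset of the interior of $Z$. For large $j$ such a subset lies in $Q_\tau$ and is mapped into $\Gamma$. The lower limit of the right side of (13) is thus at least $(2\pi)^{-d/2}\operatorname{vol}Z+\tau$, a contradiction. ∎

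## VII. Stochastic Complexity Without an Information Rate

*Theorem 2:* Under Assumptions 1 and 2, suppose $\psi_n$ converges pointwise on $\Theta$ to a finite limit. Then

$$\limsup_{n\to\infty}C_n(K)\le\int_K|\bar J(\theta)|^{1/2}d\theta.\tag{15}$$

If Assumption 3 also holds, the following are equivalent, where $K_+=\{\theta\in K:|\bar J(\theta)|>0\}$.

(a) $C_n(K)\to\int_K|\bar J|^{1/2}d\theta$.

(b) The Prokhorov distance between the law of the score under $P_\theta$ and $N(0,\bar J(\theta))$ tends to zero in measure on $K_+$.

(c) $J_n\to\bar J$ in measure on $K_+$.

*Proof:* We first identify a limiting density. Let $\sigma_n$ be the measure that places mass $(2\pi/n)^{d/2}\hat p(x)$ at $(\hat\theta,H_n(x,\hat\theta))$ for each $x$. Separate the $a$-broad strings from the others. For continuous $\chi$ with $0\le\chi\le1$, Lemma 1 and Assumptions 1 and 2 give

$$\limsup\int\chi\,d\sigma_n\le c\,a^{-d}\int_K\chi(\theta,A(\theta))\,d\theta+c\,a.$$

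So the $\sigma_n$ have bounded mass on a fixed compact set. Since $a$ is arbitrary, each subsequential weak limit is the image, under $\theta\mapsto(\theta,A(\theta))$, of a measure $s(\theta)d\theta$ on $K$. Fix such a subsequence. For (15) it suffices to show $s\le|\bar J|^{1/2}$ almost everywhere.

Let $\theta_*\in K^\circ$ be a Lebesgue point of $s$, $A$ and $\bar J$ at which $\psi$ has a second-order expansion. Let $\Sigma\ge\bar J(\theta_*)$ be positive definite, and use $\Sigma^{1/2}(\theta-\theta_*)$ as the parameter. This divides $s$ by $|\Sigma|^{1/2}$, and gives $\theta_*=0$ and $0\le\bar J(0)\le I$. It is enough to prove $s(0)\le1$, because $\Sigma$ can be taken arbitrarily close to $\bar J(\theta_*)$.

Below, $o(1)$ refers to the limits $n\to\infty$, $\rho\to0$ and $\epsilon\to0$, taken in this order. Put $Q=B(0,\rho\sqrt n)$ and

$$F_x(z)=nh_n(x,z/\sqrt n)+\tfrac12(I-A(0))[z],\qquad\Phi(z)=n\psi_n(z/\sqrt n)+\tfrac12(I-A(0))[z].$$

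Let $W=\{x:\|H_n(x,0)-A(0)\|<\epsilon'\}$ and $W_0=\{x\in W:\|\hat\theta\|<\rho\}$, with $\hat z=\sqrt n\,\hat\theta$.

For small $\rho$ and $x\in W$, we have $\|\nabla^2F_x-I\|\le2\epsilon'$ on $2Q$. Write $F_x$ as the sum of its tangent at $0$, the function $\|z\|^2/2$, and a remainder. Multiply the remainder by a smooth cutoff, scaled to equal $1$ on $Q$ and to be supported inside $2Q$. The Hessian of the product has norm at most $c_d\epsilon'$. With $\epsilon'=\epsilon/c_d$ we are in the setting of Section VI, and $\beta$ is independent of $n,\rho,\epsilon$.

Apply weak convergence to the open set $\{(\theta,H):\|\theta\|<\rho,\ \|H-A(0)\|<\epsilon'/2\}$. The Lebesgue point property gives

$$\sum_{x\in W_0}\hat p(x)\ge(s(0)-o(1))(2\pi)^{-d/2}\operatorname{vol}Q.\tag{16}$$

The convex functions $u\mapsto\rho^{-2}(\psi_n(\rho u)-\psi(0)-\rho\nabla\psi(0)\cdot u)$ tend to $\nabla^2\psi(0)[u]/2$. Their gradients converge as well, so uniformly on $Q$,

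$$\nabla\Phi(z)=\sqrt n\,\nabla\psi(0)+(I+\bar J(0))z+o(1)\rho\sqrt n.$$

Hence $\nabla\Phi(Q)$ lies in a ball of radius $(2+o(1))\rho\sqrt n$. By (12),

$$\sum_{x\in W_0}\hat p(x)\big(1+\Delta(\hat z)^2\big)\le(1+o(1))(2\pi)^{-d/2}\operatorname{vol}Q.\tag{17}$$

Together with (16) this gives $s(0)\le1$, and (15) follows.

*(a) implies (b).* Under (a), every limiting density equals $|\bar J|^{1/2}$ almost everywhere, so $\sigma_n$ converges along the whole sequence. Take $\theta_*\in K_+$ as above, with $\Sigma=\bar J(\theta_*)$. Then $s(0)=1$.

Fix $\tau$, and let $\eta$ be given by Lemma 5. By (16) and (17), the strings in $W_0$ with $\Delta(\hat z)\le\eta$ have total $\hat p$ at least $(1-o(1))(2\pi)^{-d/2}\operatorname{vol}Q$. At most $3^d\operatorname{vol}Q$ cubes of the unit grid meet $\nabla\Phi(Q)$. Summing (13) over them gives

$$\operatorname{vol}Q_\tau\ge\big(1-o(1)-3^d(2\pi)^{d/2}\tau\big)\operatorname{vol}Q.$$

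Let $\pi_n(\theta)\in[0,1]$ be the distance in (b). Since $\tau$ is arbitrary and $\theta_*$ is a Lebesgue point of $\bar J$, we obtain, in the original coordinates,

$$\lim_{\rho\to0}\limsup_n\rho^{-d}\int_{B(\theta_*,\rho)}\pi_n\,d\theta=0.$$

So every weak-* limit of $\pi_n$ in $L^\infty(K)$ vanishes almost everywhere on $K_+$. Hence $\int_{K_+}\pi_n\to0$.

*(b) implies (c).* Let $U\subset K_+$ be a compact set that is not charged by the singular part of the limit of $J_n\,d\theta$. Such sets exhaust $K_+$ in volume. Second moments are lower semicontinuous under convergence in law, so the negative part of the matrix $J_n-\bar J$ tends to zero in measure on $U$. Its norm is at most $\|\bar J\|$, so it tends to zero in $L^1(U)$. Vague convergence gives $\limsup\int_U\operatorname{tr}(J_n-\bar J)\le0$. Therefore the positive part also tends to zero in $L^1(U)$.

*(c) implies (a).* Combine (15) with Lemma 3 for $U=K_+$. ∎

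## VIII. Stochastic Complexity of Markov Random Fields

By Example 1, Theorem 2 applies to every finite-range Markov random field described there, with no knowledge of its phase diagram. We now treat two models in detail.

Let $x$ be a binary image on $\{1,\dots,L\}^\ell$, and let $n=L^\ell$. Fix nonzero offsets $v_1,\dots,v_k\in\mathbb Z^\ell$ that are distinct up to sign. Let $N_0(x)$ be the number of ones. For $i\ge1$, let $N_i(x)$ be the number of pairs of sites $\{u,u+v_i\}$ on which $x$ disagrees. The ferromagnetic Ising model with external field is

$$p(x|\theta)=\exp\Big(-\sum_{i=0}^k\theta_iN_i(x)-n\psi_n(\theta)\Big),\qquad\theta\in\Omega=\mathbb R\times[0,\infty)^k.$$

Here $d=k+1$. For nearest neighbors and $\ell\ge2$, there is a first-order transition on part of the hyperplane $\theta_0=0$.

*Theorem 3:* For this model, with $\psi=\lim\psi_n$, the minimax regret over all images and all of $\Omega$ is

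$$\log\sum_x\sup_{\theta\in\Omega}p(x|\theta)=\frac d2\log\frac n{2\pi}+\log\int_\Omega|\nabla^2\psi(\theta)|^{1/2}d\theta+o(1).$$

The integral is finite and positive.

*Proof:* First we verify that $J_n$ converges when $\theta_0\ne0$. This is the classical Lee–Yang argument [17], [8]. By exchanging the two symbols, assume $\theta_0>0$, and choose $\rho<1$ with $\rho^{2k}>e^{-\theta_0}$.

For $b\in[0,1]$, the polynomial $1+b(\zeta+\zeta')+\zeta\zeta'$ has no zero with $|\zeta|,|\zeta'|<1$. By compactness, it has none with $|\zeta|,|\zeta'|\le\rho$ for complex $b$ near $[0,1]$. The Asano–Ruelle lemma [17] states that if $a_0+a_1\zeta+a_2\zeta'+a_3\zeta\zeta'$ has no zero with $|\zeta|<\rho_1$ and $|\zeta'|<\rho_2$, then $a_0+a_3\zeta$ has none with $|\zeta|<\rho_1\rho_2$.

Multiply one such polynomial for each pair of interacting sites, with $b=e^{-\theta_i}$, and one factor $1+\zeta$ for each site, all in separate variables. Use the lemma to merge the variables belonging to each site, and set them equal to $e^{-\theta_0}$. The result is the partition function. It therefore has no zero in a complex polydisc about $\theta$ that is independent of $n$. There $\psi_n$ is holomorphic, with real part bounded above, and converges at real points. By Vitali's theorem, $J_n=\nabla^2\psi_n\to\nabla^2\psi$ near $\theta$.

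Thus Theorem 1 applies to every box $\Omega_M=[-M,M]\times[0,M]^k$. At $\theta=(1,0,\dots,0)$ the sites are independent. Expanded in centered site variables, $N_1,\dots,N_k$ have mutually orthogonal quadratic parts with variances of order $n$, while $N_0$ is affine with variance of order $n$. So $\nabla^2\psi$ is positive definite near this point, and the integral is positive.

It remains to control large parameters. For $\theta\in\Omega$ with $\theta_0\ge0$, Griffiths' inequality [6] says that expectations of products of the spins $1-2x_u$ are nondecreasing in each coupling and field. Deleting all interactions but one gives $E_\theta N_i\le ne^{-\theta_i}$. Hence

$$\frac\partial{\partial\theta_i}\log p(x|\theta)=E_\theta N_i-N_i(x)\le ne^{-\theta_i}-N_i(x).\tag{18}$$

Put $M_n=\lceil2\log n\rceil$. By (18) and symmetry, the supremum over $\Omega$ is at most $e^{d/n}$ times the maximum over $\Omega_{M_n}$. Let $\hat\theta$ now attain that maximum. By symmetry it suffices to consider strings with $\hat\theta_0\ge0$.

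Group these strings by the integers $j_i=\lfloor\hat\theta_i\rfloor$. In each group $N_i(x)\le ne^{-j_i}$. This is trivial when $j_i=0$. Otherwise the derivative in (18) is nonnegative at $\hat\theta$, which gives the bound.

Put $\lambda_i=\sqrt n\,e^{-j_i/2}$ and $z_i=\lambda_i\theta_i$, and let

$$F_x(z)=\tfrac12\|z\|^2-\sum_iz_iN_i(x)/\lambda_i.$$

Apply (11) with $\epsilon=0$ and $W=\mathcal X_n$. By the Cauchy–Schwarz inequality,

$$p(x|z)\le c\int_{B(\nabla F_x(z),1)}q(x|y)\,dy.$$

Within the group, the points $\nabla F_x(\hat z)$ lie in a box with sides $2\lambda_i$. So the group contributes at most $c\prod_i(1+\lambda_i)$ to $\sum_xp(x|\hat\theta)$.

Sum over $0\le j_i\le M_n$ with $\max_ij_i\ge M$, for a fixed integer $M$. The total is at most $(c\,e^{-M/2}+o(1))n^{d/2}$. The case $M=0$ bounds the limits of $C_n$ for all boxes by one constant, so the integral over $\Omega$ is finite. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. ∎

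Our second model shows that (15) can be strict even where $\psi$ is analytic. Let $n=L^2$. Let $\mathcal X_n$ be the set of permutations of $(\mathbb Z/L\mathbb Z)^2$ that move each point by $(0,0)$, $(1,0)$ or $(0,1)$. These are the dimer coverings of the honeycomb torus. Let $N_1,N_2$ count the moves of the last two kinds, and let $p(x|\theta)\propto e^{\theta_1N_1+\theta_2N_2}$.

The free energy of this model converges on $\mathbb R^2$. In the region $\mathcal A$ where $1,e^{\theta_1},e^{\theta_2}$ satisfy the strict triangle inequalities, the limit is analytic and $|\nabla^2\psi|=\pi^{-2}$ [10], [14].

*Corollary 1:* For the dimer model and every compact convex $K\subset\mathcal A$ with nonempty interior,

$$\limsup_{n\to\infty}C_n(K)<\int_K|\nabla^2\psi|^{1/2}d\theta=\frac{\operatorname{vol}K}\pi.$$

*Proof:* As many points enter a column as leave it. So every column has the same number of $(1,0)$ moves, and $L$ divides $N_1$. Likewise $L$ divides $N_2$. The score $(N-E_\theta N)/L$ is thus supported on a translate of $\mathbb Z^2$. For each $\theta\in K$, its Prokhorov distance from $N(0,\bar J(\theta))$ has a positive lower bound independent of $n$. Hence (b) of Theorem 2 fails along every subsequence, and so does (a). The claim follows from (15). ∎

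## IX. Discussion

For tree models, the obstacle to Laplace integration is that the empirical information depends on the string [19]. For random fields there is a second obstacle, the irregularity of the free energy. Theorem 1 shows that neither changes the minimax value when the Fisher information rate exists. Theorem 2 shows that irregularity of the free energy can never raise the constant above the value given by the macroscopic information. It also shows that asymptotic normality, a hypothesis in [15], is necessary for reaching that value.

The general theorems concern compact convex parameter sets and give no rate of convergence. An unbounded set needs a tail estimate, which we have supplied only for ferromagnets. Assumption 2 is vacuous for exponential families, but it can fail for a curved family whose phases coexist on a set of parameters of positive volume. That case, and the exact constant for the dimer model, are not settled here.
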